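# Integrating the likelihood for current status data on a grid: Two boundaries and adaptive confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For current status data on a grid of spacing $cn^{-\gamma}$, $0<\gamma<1$, we study the likelihood normalized over all increasing vectors, that is, the posterior under the flat Dirichlet prior. We work at an interior point where the event time density $f$ and the inspection time density are positive and continuous. For $\gamma>1/3$ we also assume that $f$ is continuously differentiable there. Two boundaries appear. Credible intervals have asymptotically exact coverage for $\gamma<1/3$. At $\gamma=1/3$ the limit is a marginal of an infinite Gaussian sequence conditioned to increase, and asymptotic coverage is at least nominal. For $1/3<\gamma<3/5$ the order constraint acts as a smoother: the intervals have length of order $n^{-(1+\gamma)/4}$, below the cube root rate, and a 95% interval has limiting coverage 99.4%. For $\gamma>3/5$ coverage tends to zero wherever $f'\ne0$. The theory covers symmetric Dirichlet priors with parameter at least one and total mass $o(n)$. When $f$ is continuously differentiable, it also yields asymptotically exact intervals on every grid whose spacing tends to zero. They need no density estimate, and their length is within an arbitrarily slowly growing factor of the minimax rate.

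## 1. Introduction

In the current status model, each of $n$ subjects is inspected once, and we learn only whether an event with distribution function $F$ has already occurred. Tang, Banerjee and Kosorok (2012), henceforth TBK, studied the nonparametric maximum likelihood estimator (NPMLE) when the inspection times lie on a grid of spacing $\delta=cn^{-\gamma}$. Its limit is Gaussian for $\gamma<1/3$, Chernoff's distribution for $\gamma>1/3$, and a discrete analog of the latter for $\gamma=1/3$. They used the boundary family to construct intervals that are valid for every $\gamma$.

Those intervals require estimates of the densities of the event and inspection times. On dense grids their length is of order $n^{-1/3}$, however smooth $F$ may be. TBK ask whether a faster adaptive procedure exists when $F$ has two derivatives.

The usual ways of avoiding nuisance parameters meet difficulties at the boundary. The likelihood ratio statistic is asymptotically pivotal for continuous inspection times [Banerjee and Wellner (2001)], but its limit depends on unknown parameters at $\gamma=1/3$ (TBK, Section 6). Ren (2026) finds a similar loss of pivotality for block-size normalization in additive monotone models. The intervals of Kim, Fay and Proschan (2021) are valid for any inspection distribution but involve a window size. The $n^{2/5}$-consistent estimators of Groeneboom, Jongbloed and Witte (2010) involve a bandwidth and are developed for continuous inspection times.

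A grid offers another possibility. The parameter space is a bounded simplex, so the likelihood can be *integrated* instead of maximized. The result is the posterior under the flat member of the Dirichlet family long used in bioassay [Ramsey (1972), Gelfand and Kuo (1991)]. Its quantiles give an interval with no tuning parameter and no plug-in estimate.

To our knowledge, no pointwise limit theory exists for this posterior when the dimension grows and the order constraints matter. Bernstein–von Mises theorems treat growing dimension without active constraints [Ghosal (2000)], or active constraints in fixed dimension [Bochkina and Green (2014)]. Contraction rates are known for some monotone priors [Salomond (2014)]. The closest coverage result is that of Chakraborty and Ghosal (2021). They project an unconstrained conjugate posterior onto the monotone cone and obtain the rate $n^{-1/3}$.

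We show that the constrained posterior behaves quite differently from the NPMLE and from such projections. When $\gamma>1/3$, most of the volume of the simplex near the truth consists of vectors that are locally almost linear. Integration therefore smooths the data, with a bandwidth of order $(n\delta)^{-1/2}$. Under two continuous derivatives, the intervals are asymptotically valid for all $\gamma<3/5$, including $\gamma=1/3$. Between $1/3$ and $3/5$ they are shorter than those based on the NPMLE by a power of $n$. At $\gamma=3/5$ the smoothing bias reaches the size of the posterior spread, which creates a second boundary. Letting the Dirichlet parameter depend on the observed spacing then answers the question of TBK.

Section 2 sets up the problem, and Section 3 states the limit theorems. Section 4 deduces the coverage of credible intervals. Section 5 gives the exactly calibrated procedure, and Section 6 discusses limitations. The main proofs are in the Appendix.

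## 2. Formulation of the problem

The grid points are $t_i=t_0+i\delta$, $1\le i\le K$. At $t_i$ we inspect $N_i$ subjects, of whom $Z_i$ have had the event. Write
$$l_i(x)=Z_i\log x+(N_i-Z_i)\log(1-x).$$
Let $\theta_i$ be the parameter standing for $F(t_i)$, with $\theta_0=0$ and $\theta_{K+1}=1$. We give the increments of $\theta$ the Dirichlet$(\kappa,\dots,\kappa)$ prior, where $\kappa\ge1$. The posterior $\Pi_n$ has density proportional to
$$\prod_{i=1}^{K+1}(\theta_i-\theta_{i-1})_+^{\kappa-1}\prod_{i=1}^Ke^{l_i(\theta_i)},\tag{2.1}$$
with the convention $x_+^0=1\{x>0\}$. The *flat prior* is $\kappa=1$. Both the grid and $\kappa$ may depend on $n$.

Fix a point $x_0$, and let $j=j_n$ satisfy $t_j\to x_0$. The target is $F(t_j)$. Let $f=F'$, and let $g$ be the inspection density. Put $f_0=f(x_0)$ and $\alpha^2=F(x_0)(1-F(x_0))/g(x_0)$, and define
$$A=\frac\kappa\delta,\qquad h=\frac{\alpha}{f_0}\sqrt{\frac An},\qquad s=\frac1{\sqrt{n\max(h,\delta)}}.\tag{2.2}$$
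Here $A$ is the prior mass per unit time. It will turn out that $h$ is the implicit bandwidth and $s$ is the order of the posterior spread.

The following assumptions are in force throughout, for a fixed compact interval $I$ with $x_0$ in its interior.

**(A1)** We have $\delta\to0$, $K\delta=O(1)$ and $I\subset[t_1,t_K]$. The $N_i$ are nonrandom and sum to $n$. The $Z_i$ are independent Binomial$(N_i,F_i)$ variables, with $F_1\le\dots\le F_K$. The function $g$ is positive and continuous on $I$, and uniformly over $t_i\in I$,
$$N_i=n\delta\{g(t_i)+o(1)\},\qquad F_i=F(t_i)+o(s).$$

**(A2)** $F$ is continuously differentiable on $I$ and $f_0>0$. In addition, either

- (a) $F$ is twice continuously differentiable on $I$ and $A=o(n)$, or
- (b) $A=O(n^{1/3})$.

Ordinarily $F_i=F(t_i)$. The remainder in (A1) allows neighboring inspection times to be pooled.

In the model of TBK, the inspection times are i.i.d. from the discretization of a distribution $G$ with density $g$. If $n\delta/\log n\to\infty$, Bernstein's inequality shows that the condition on the $N_i$ holds almost surely. Our results then apply by conditioning on the $N_i$. This includes every $\gamma\in(0,1)$.

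Finally, define
$$\rho=f'(x_0)h^2,\qquad V=\frac{\alpha^2}{n\sqrt{\delta^2+4h^2}},\qquad \lambda=\frac{\delta^2+2h^2}{\delta^2+4h^2}.\tag{2.3}$$
Under (A2)(b) we have $h^2=o(s)$, and we set $\rho=0$ instead. Note that $V\asymp s^2$ and $1/2\le\lambda\le1$. We write $\tilde F_n$ for the posterior median of $\theta_j$.

## 3. Asymptotic results

### 3.1. The local rate and the bias

The first theorem applies in every regime.

**Theorem 3.1.** *Under (A1) and (A2), for every $\varepsilon>0$,*
$$\lim_{R\to\infty}\ \sup_{(j_n)}\ \limsup_{n\to\infty}E\,\Pi_n\big(|\theta_j-F(t_j)-\rho|>Rs+\varepsilon h^2\big)=0,$$
*where the supremum is over all index sequences with $t_j\to x_0$.*

**Remark 3.2.** Take the flat prior, $1/3<\gamma<1$ and (A2)(a). Then
$$\tilde F_n-F(t_j)=O_P\big(n^{-(1+\gamma)/4}+n^{\gamma-1}\big).$$
This is of smaller order than the error of the NPMLE when $\gamma<2/3$, and it is $O_P(n^{-2/5})$ at $\gamma=3/5$. The proof dominates the posterior by a two-sided random walk with gamma increments, whose rates are constructed from the data.

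### 3.2. The Gaussian cases

**Theorem 3.3.** *Assume (A1), (A2), $h^2=O(s)$, and*
$$\kappa+n\delta^3+(n\delta^3)^{-1}\to\infty.\tag{3.1}$$
*Then*
$$\sup_y\big|\Pi_n(\theta_j\le\tilde F_n+y\sqrt V)-\Phi(y)\big|\xrightarrow{P}0,\qquad\frac{\tilde F_n-F(t_j)-\rho}{\sqrt{\lambda V}}\xrightarrow{d}N(0,1).$$

**Remark 3.4.** For the flat prior, (3.1) says that $\gamma\neq1/3$, and $h^2=O(s)$ says that $\gamma\le3/5$. If $\gamma<1/3$, then $\lambda\to1$ and the classical Bernstein–von Mises conclusion holds. If $1/3<\gamma\le3/5$, then $\lambda\to1/2$. The limiting posterior variance is then twice the limiting sampling variance of its center.

### 3.3. The case $\gamma=1/3$

Fix $\beta>0$ and $\kappa_0\ge1$. Let $Y_k\sim N(\beta k,1)$, $k\in\mathbb Z$, be independent. For an integer $M\geq1$, set $y_{\pm M}=\pm\beta M$, and give $(y_k)_{|k|<M}$ the density proportional to
$$\prod_{k=-M+1}^{M}(y_k-y_{k-1})_+^{\kappa_0-1}\exp\Big\{-\frac12\sum_{|k|<M}(y_k-Y_k)^2\Big\}.\tag{3.2}$$
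Let $\mathcal B_M(Y)$ be the resulting law of $y_0$. We regard it as a random element of the space of probability measures on $\mathbb R$, with the Lévy metric.

**Theorem 3.5.** *Assume (A1), (A2), $\kappa\to\kappa_0<\infty$ and $n^{1/3}\delta\to c\in(0,\infty)$. Put $\beta=f_0c^{3/2}/\alpha$.*

1. *As $M\to\infty$, $\mathcal B_M(Y)$ converges in probability to a random measure $\mathcal B$, which almost surely has no atoms.*
2. *The posterior law of $\sqrt{n\delta}\,(\theta_j-F(t_j))/\alpha$ converges in distribution to $\mathcal B$.*
3. *The variable $U=\mathcal B(-\infty,0]$ has the same law as $1-U$, and $P(U\le p)\le p$ for all $0<p<1/2$.*

Here (A2)(b) holds automatically, so one continuous derivative of $F$ suffices.

**Remark 3.6.** This family connects the two Gaussian cases. With $\zeta\sim N(0,1)$, the variable $U$ converges in law to $\Phi(\zeta)$ as $\beta\to\infty$, and to $\Phi(\zeta/\sqrt2)$ as $\beta\to0$.

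To see this, take $F$ linear and $\kappa=\kappa_0$, and let $c_m$ tend to $\infty$ or to $0$. Choose $n_m$ so large that $\delta=c_mn_m^{-1/3}$ lies between $n_m^{-1/2}$ and $n_m^{-1/4}$, and that the law of $\Pi_{n_m}(\theta_j\le F(t_j))$ is within $1/m$ of its limit in Theorem 3.5. Then apply Theorem 3.3 along $n_m$.

### 3.4. Comments on the two boundaries

A heuristic explains the constants. On a dense grid, the prior gives a smooth profile $\theta$ a log weight of about $A\int\log\theta'$. The expected log likelihood is locally $-n(2\alpha^2)^{-1}\int(\theta-F)^2$. The Euler–Lagrange equation for their sum is approximately $\theta-F=h^2\theta''$. This describes smoothing with a Laplace kernel of bandwidth $h$, with bias $h^2f'$. For the flat prior, the first boundary is $h\asymp\delta$ and the second is $h^2\asymp s$.

The variance ratio $1/2$ is known for conjugate Brownian motion priors in Gaussian regression [Sniekers and van der Vaart (2015)]. Here a Brownian prior emerges locally from the order constraint. The balance that determines $h$ also occurs for random walks in a weak confining potential [Hryniv and Velenik (2004)]. In our problem the potential is random, and $\delta/h$ may have any limit.

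## 4. Adaptive inference for $F$ at a point

Fix $\eta\in(0,1)$ and put $z=\Phi^{-1}(1-\eta/2)$. Let $\mathcal C_n$ be the interval between the posterior quantiles of $\theta_j$ at levels $\eta/2$ and $1-\eta/2$.

**Theorem 4.1.** *Assume (A1) and (A2).*

1. *If $h^2=o(s)$, then $\liminf_nP(F(t_j)\in\mathcal C_n)\ge1-\eta$, and $\mathcal C_n$ has length $O_P(s)$. For the flat prior, the condition is equivalent to $n^{3/5}\delta\to\infty$.*
2. *Under the conditions of Theorem 3.3, the length is $2z\sqrt V(1+o_P(1))$. With $B=\rho/\sqrt V$,*
$$P(F(t_j)\in\mathcal C_n)=\Phi\Big(\frac{z-B}{\sqrt\lambda}\Big)+\Phi\Big(\frac{z+B}{\sqrt\lambda}\Big)-1+o(1).$$
3. *If $h^2/s\to\infty$ and $f'(x_0)\ne0$, then $P(F(t_j)\in\mathcal C_n)\to0$.*

*Proof.* Part 2 follows from Theorem 3.3. In part 3, Theorem 3.1 shows that the posterior law of $(\theta_j-F(t_j))/h^2$ concentrates at $f'(x_0)\neq0$.

The length bound in part 1 also follows from Theorem 3.1. For coverage, every subsequence has a further subsequence to which Theorem 3.3 or Theorem 3.5 applies. In the first case, use part 2 with $B\to0$ and $\lambda\le1$. In the second, $U_n=\Pi_n(\theta_j\le F(t_j))$ converges in law to $U$. The interval covers exactly when $\eta/2\le U_n\le1-\eta/2$. The upper limit of the noncoverage probability is therefore at most $2P(U\le\eta/2)\le\eta$. ∎

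For the flat prior and $\delta=cn^{-\gamma}$, the conclusions are as follows. The last three rows assume two continuous derivatives.

| Grid | Order of length | Asymptotic coverage |
|---|---|---|
| $0<\gamma<1/3$ | $n^{-(1-\gamma)/2}$ | $1-\eta$ |
| $\gamma=1/3$ | $n^{-1/3}$ | at least $1-\eta$ |
| $1/3<\gamma<3/5$ | $n^{-(1+\gamma)/4}$ | $2\Phi(\sqrt2z)-1$ |
| $\gamma=3/5$ | $n^{-2/5}$ | $\Phi(\sqrt2(z-B))+\Phi(\sqrt2(z+B))-1$ |
| $3/5<\gamma<1$ | $o(n^{\gamma-1})$ | $0$ if $f'(x_0)\ne0$ |

In the fourth row, $B=\sqrt2\,f'(x_0)\,\alpha^{3/2}f_0^{-5/2}c^{-5/4}$.

**Remark 4.2.** Dense grids in the model of TBK can also be handled under one continuous derivative. If the spacing is below $n^{-1/3}$, pool the grid points into equal groups of odd size and width $\delta\in[n^{-1/3},3n^{-1/3}]$, with one group centered at the target. Take the group centers as the $t_i$. Symmetry and the continuity of $f$ and $g$ give $F_i=F(t_i)+o(\delta)$, and $\delta\asymp s$. Thus (A1) and (A2)(b) hold for the flat prior, and Theorem 4.1(1) applies.

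## 5. An exactly calibrated procedure

Let the inspection times be i.i.d. on a bounded interval with $x_0$ in its interior. They may come from the discretization of $G$ on a grid of any spacing $\delta_0\to0$, or from $G$ itself, in which case we set $\delta_0=0$. The target is $F(t)$, where $t\to x_0$ is a grid point if $\delta_0>0$. Define
$$s_*=\{n\max(\delta_0,n^{-1/5})\}^{-1/2}.$$

No estimator has error $o_P(s_*)$ uniformly over a $C^2$ neighborhood of $F$. Indeed, a bump at $t$ of width $\max(\delta_0,n^{-1/5})$ and height a small multiple of $s_*$ has small $C^2$ norm. Adding it to $F$ changes the law of the sample by a bounded Kullback–Leibler divergence, so Le Cam's two-point bound applies.

Choose any $\ell_n\to\infty$ with $\ell_n\le\log n$, and proceed as follows.

1. Put $A=ns_*/\ell_n$. If $\delta_0A\ge1$, keep the grid and put $\delta=\delta_0$. Otherwise, pool the data into cells of a common width $\delta\in[1/A,2/A]$, a multiple of $\delta_0$ if $\delta_0>0$. Let $j$ index the cell containing $t$.
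2. Form the posterior (2.1) with $\kappa=\delta A$. Let $\hat V^{1/2}$ be half the distance between the quantiles of $\theta_j$ at levels $\Phi(-1)$ and $\Phi(1)$.
3. With $D=N_j\hat V/\{\tilde F_n(1-\tilde F_n)\}$, report
$$\tilde F_n\pm z\sqrt{\hat V(1+D^2)/2}.\tag{5.1}$$

**Theorem 5.1.** *Suppose that near $x_0$ the function $F$ is twice continuously differentiable, $f$ is positive, and $g$ is positive and continuous. For every sequence $\delta_0\to0$, the interval (5.1) covers $F(t)$ with probability tending to $1-\eta$. Its length is $O_P(\ell_n^{1/4}s_*)$.*

*Proof.* We have $h^2\asymp s_*/\ell_n$. It follows from (2.2) that $s_*=O(s)$ and $s=O(\ell_n^{1/4}s_*)$. In particular, $h^2=o(s)$.

In all cases $\delta\ge n^{-3/5}$ eventually, so the counts satisfy (A1). Pooling occurs only when $s_*=n^{-2/5}$, and then $\delta=o(s)$. In that case $F_i-F(t_i)$ and $F(t)-F(t_j)$ are $O(\delta)=o(s)$.

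Also $\kappa^3/(n\delta^3)=A^3/n\to\infty$, which implies (3.1). Theorem 3.3 therefore applies, with $\rho=o(\sqrt V)$, and gives $\hat V/V\to1$ in probability. Hence $D^2=\delta^2/(\delta^2+4h^2)+o_P(1)$, and so $(1+D^2)/2=\lambda+o_P(1)$. ∎

The quantity $D$ compares the posterior spread with the binomial variance of a single cell. This comparison replaces the estimation of $f$ and $g$.

## 6. Concluding discussion

On a dense grid, maximizing and integrating the same monotone likelihood lead to different rates and different limits. Under our smoothness assumptions, integration gives valid intervals without tuning for $\gamma<3/5$. Beyond that point, the apparently uninformative flat prior fails wherever $F$ has nonzero curvature.

Several questions are not addressed. We need $\kappa\ge1$ for log-concavity and stochastic monotonicity, so a Dirichlet process of fixed total mass is not covered. Neither is the flat prior at $\gamma=1$ without pooling. The results are asymptotic, for a fixed $F$ and an interior point, and the procedure of Section 5 adapts to the grid but not to the smoothness of $F$.

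## Appendix: Proofs

We use the following standard results.

- **Holley's criterion** [Karlin and Rinott (1980)]. If densities on $\mathbb R^d$ satisfy $\phi_1(x\wedge y)\phi_2(x\vee y)\ge\phi_1(x)\phi_2(y)$ for all $x,y$, then $\phi_1$ is stochastically smaller than $\phi_2$.
- **The Hájek–Rényi inequality.** Let $S_k$ be partial sums of independent centered variables with variances $v_k$, and let $a_k>0$ be nondecreasing. Then $P(|S_k|\ge a_k\text{ for some }k)\le\sum v_k/a_k^2$.
- **Log-concavity.** Marginals of log-concave functions are log-concave [Prékopa (1973)]. A log-concave law on $\mathbb R$ has mass at least $1/e$ on each side of its mean [Lovász and Vempala (2007)]. A law with a log-concave density relative to $N(0,1)$ is the image of $N(0,1)$ under a nondecreasing 1-Lipschitz map [Caffarelli (2000)].
- **Gaussian isoperimetry** [Borell (1975)]. A 1-Lipschitz function of a standard Gaussian vector, with median zero, is below $-x$ with probability at most $\Phi(-x)$, for $x\ge0$.

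The kernel $(y-x)_+^{\kappa-1}$ is log-concave in $y-x$, hence log-supermodular in $(x,y)$. By Holley's criterion, the posterior of a block of coordinates, given its two end values, is stochastically increasing in those values. The same holds for (3.2).

Below, $C$ and $c'$ denote positive constants that may change from line to line.

### A.1. Two lemmas

**Lemma A.1.** *If $t_i\to x$ with $x$ in the interior of $I$, then $\Pi_n(|\theta_i-F(x)|>\varepsilon)\to0$ in probability for every $\varepsilon>0$.*

*Proof.* Let $L(\theta)$ be the likelihood divided by its value at $\mathbf F=(F_i)$. For $0<a<1$, the map $\theta\mapsto(1-a)\mathbf F+a\theta$ sends the ordered simplex into itself. Its Jacobian is $a^K$, and each new increment is at least $a$ times the old one. The image therefore has prior mass at least $a^{\kappa(K+1)}$. On the image, $L\ge(1-a)^n$. Since $\kappa(K+1)=O(A)=o(n)$ and $a$ is arbitrary, the prior mean of $L$ is at least $e^{-o(n)}$.

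Let $\mathrm{kl}$ be the Bernoulli divergence and $\bar Z_i=Z_i/N_i$, omitting empty cells. Pinsker's inequality gives $(\theta_i-F_i)^2\le\mathrm{kl}(\bar Z_i,\theta_i)+\mathrm{kl}(\bar Z_i,F_i)$. Thus
$$\log L(\theta)\le2\sum_iN_i\,\mathrm{kl}(\bar Z_i,F_i)-\sum_iN_i(\theta_i-F_i)^2.$$
Bounding $\mathrm{kl}$ by the chi-square divergence shows that the first sum has mean at most $K=o(n)$. Hence $n^{-1}\sum N_i(\theta_i-F_i)^2\to0$ in posterior probability. By monotonicity, a fixed error at $x$ persists over an interval on one side of $x$. That interval contains at least $c'n$ subjects, which proves the lemma. ∎

**Lemma A.2.** *Let $1\le j-k<j+k\le K$ and $r>0$. Let $b_i\in(0,1)$ for $|i-j|\le k$, and $p_i>0$ for $j-k<i\le j+k$. Suppose that*
$$l_i'(b_i)\le p_{i+1}-p_i-r^{-1}1\{i=j\},\qquad|i-j|<k.\tag{A.1}$$
*Let $\xi_j-b_j$ be exponential with mean $r$, and let $\xi_i-\xi_{i-1}$ be gamma with shape $\kappa$ and rate $p_i$, all independent. Put $\mathcal E=\{\xi_i\ge b_i\text{ for all }|i-j|\le k\}$. Whenever $\theta_{j\pm k}\le b_{j\pm k}$,*
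$$\Pi_n(\theta_j>b_j+yr\mid\theta_{j-k},\theta_{j+k})\le e^{-y}/P(\mathcal E),\qquad y>0.$$

*Proof.* Write $a_i$ for the right side of (A.1). Given $\mathcal E$ and $\xi_{j\pm k}$, the interior coordinates of $\xi$ have a density of the same form as the conditional posterior. The factor $e^{l_i(x)}1\{0<x<1\}$ is replaced by $e^{a_ix}1\{x\ge b_i\}$, and the end values are at least as large.

By concavity, $l_i(x')-l_i(x)\le a_i(x'-x)$ whenever $b_i\le x\le x'<1$. Together with log-supermodularity of the kernel, this verifies Holley's criterion. Averaging over $\xi_{j\pm k}$ bounds the posterior probability by $P(\xi_j>b_j+yr\mid\mathcal E)$. ∎

### A.2. Proof of Theorem 3.1

Reversing time and exchanging events with nonevents changes the signs of $\theta_j-F(t_j)$ and $\rho$. It therefore suffices to bound the upper tail. The constants $C,c',c_1,c_2$ depend only on $F$ and $g$.

*Step 1: the floor.* Fix $\varepsilon\in(0,1)$ and $R\ge1$. Put
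$$H=\max(h,\delta),\qquad r=Rs+\varepsilon h^2,\qquad x_i=t_i-t_j.$$
Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(x)=\min(c_1rx/h^2,f_0/8)$ for $x\ge0$. Take $k=\lfloor w/\delta\rfloor$. The small constants $c_1$ and $w<1$ are chosen below. Set
$$r_i=r+\psi(x_i),\qquad b_i=F(t_i)+\rho+r_i.$$
Then
$$r_i\ge r+c'\min(rx_i^2/h^2,\,|x_i|).\tag{A.2}$$
Since $r/h^2\ge\varepsilon$, the differences $b_{j\pm k}-F(t_{j\pm k})$ eventually exceed a positive constant. By Lemma A.1, the end conditions of Lemma A.2 hold with posterior probability tending to one.

Define
$$d_i=\frac{F(t_i)-F(t_{i-1})}\delta,\qquad e_i=\frac{2\{\psi(x_i)-\psi(x_{i-1})\}}\delta,\qquad q_i=\frac A{d_i+e_i}.$$
For small $w$ we have $f_0/2\le d_i+e_i\le3f_0/2$. Also $|e_i|\le2c_1r/h^2$ and $|e_{i+1}-e_i|\le2c_1r\delta/h^2$.

Let $\vartheta$ stand for any quantity that tends to zero, uniformly in $|i-j|\le k$, as $n\to\infty$ and then $w\to0$. Under (A2)(a), $d_{i+1}-d_i=\delta(f'(x_0)+\vartheta)$. Under (A2)(b), $d_{i+1}-d_i=o(1)$ and $A=O(n\delta s)$. Since $A=nh^2f_0^2/\alpha^2$, both cases give
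$$q_i-q_{i+1}\le\frac{n\delta}{\alpha^2}\{\rho+\vartheta(s+h^2)+Cc_1r\}.$$
On the other hand,
$$E\,l_i'(b_i)=-\frac{N_i(b_i-F_i)}{b_i(1-b_i)}=-\frac{n\delta}{\alpha^2}(1+\vartheta)(\rho+r_i+o(s)).$$
Put $X_i=l_i'(b_i)+q_i-q_{i+1}$, and note that $s+h^2\le r/\varepsilon$. Choose $c_1$ small, and then $w$ small depending on $\varepsilon$. For large $n$,
$$EX_i\le-\frac{n\delta r_i}{2\alpha^2}.\tag{A.3}$$
The $X_i$ are independent. By Hoeffding's lemma, $Ee^{a(X_i-EX_i)}\le e^{Ca^2n\delta}$ for all real $a$.

*Step 2: the rates.* Set $W_j=0$ and $W_{j+1}=(X_j+1/r)_+$. Continue outward by
$$W_{i+1}=(W_i+X_i)_+\quad(i>j),\qquad W_i=(W_{i+1}+X_i)_+\quad(i<j).$$
Put $p_i=q_i+W_i$ for $i>j$, and $p_i=q_i-W_i$ for $i\le j$. Then (A.1) holds. Each nonzero $W_i$ is the sum of the $X$'s over a block of indices between $j$ and $i$, plus $1/r$ if the block contains $j$.

*Step 3: the corrections are small.* Let $c_2>0$ be a constant, to be fixed in Step 4. We claim that
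$$W_i\le c_2\min\{A,\ nr(H+|x_i|)\}\quad\text{for all }i,\tag{A.4}$$
except with a probability that tends to zero as $R\to\infty$, uniformly over the $n$ for which Step 1 holds.

For the second bound, note that $1/r\le nHr/R^2$ and that the means in (A.3) are negative. It is thus enough, for large $R$, that the centered partial sums of the $X$'s, taken outward from $j$, be at most $c_2nr(H+|x_i|)/4$ in absolute value. By the Hájek–Rényi inequality, this fails with probability at most
$$C\sum_i\frac{n\delta}{n^2r^2(H+|x_i|)^2}\le\frac C{nr^2H}\le\frac C{R^2}.$$

For the first bound, put $\Lambda=r(A+n\delta r)$. If $H=\delta$, then $n\delta r^2\ge R^2$. If $H=h$, then $(sA)^2=Ahf_0^2/\alpha^2\ge c'h/\delta$. In either case,
$$\Lambda\ge c'R\sqrt{H/\delta}.\tag{A.5}$$

Consider blocks that start at $i$ and extend away from $j$. Within them, $r_m\ge r_i$. If $a$ is a small constant multiple of $r_i$, then (A.3) and Hoeffding's lemma show that
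$$\exp\Big\{a\sum_m\Big(X_m+\frac{n\delta r_i}{4\alpha^2}\Big)\Big\}$$
is a supermartingale in the length of the block. By the maximal inequality, the probability that some nonempty block of this kind has $\sum_mX_m\ge c_2A/2-n\delta r_i/(8\alpha^2)$ is at most $\exp\{-c'r_i(A+n\delta r_i)\}$.

From (A.2), (A.5) and $A\ge1/H$,
$$r_i(A+n\delta r_i)\ge\Lambda+c'\min(x_i^2/H^2,\,|x_i|/H).$$
The sum of these probabilities over $i$ is therefore at most $C(H/\delta)e^{-c'\Lambda}$. By (A.5), this tends to zero as $R\to\infty$, uniformly in $H/\delta\ge1$. Finally, (A.5) gives $1/r\le C(A+n\delta r)/R$, so the extra term $1/r$ is absorbed for large $R$. This proves (A.4).

*Step 4: the walk stays above the floor.* Fix data satisfying (A.4). For small $c_2$ we have $p_i\asymp A$, and in particular $p_i>0$. The $i$th increment of $\xi$ has variance at most $C\delta/A$. Its mean differs from $\kappa/q_i=\delta(d_i+e_i)$ by at most $C\delta W_i/A$.

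For $i\ne j$, we have $|x_i|(H+|x_i|)\le h^2+3x_i^2$. Summing the increments and using (A.4) and (A.2),
$$\big|E(\xi_i-\xi_j)-\{F(t_i)-F(t_j)+2\psi(x_i)\}\big|\le Cc_2\big\{r+\min(rx_i^2/h^2,|x_i|)\big\}\le r_i/2,$$
once $c_2$ is small enough. Hence $\mathcal E$ occurs if $\xi_j\ge b_j+r$ and
$$\xi_i-\xi_j-E(\xi_i-\xi_j)\ge-r_i/2\quad\text{for all }i.\tag{A.6}$$

Require the first $k_0$ increments to the right of $j$ to exceed their means, and the first $k_0$ to the left to be below their means. This has probability at least $e^{-2k_0}$. By the Hájek–Rényi inequality and (A.2), the remaining increments then violate (A.6) with probability at most
$$C\sum_{|i-j|>k_0}\frac\delta{Ar_i^2}\le C\sum_{i\ne j}\frac\delta{Ar^2(1+x_i^2/h^2)^2}+C\sum_{|i-j|>k_0}\frac\delta{Ax_i^2}\le\frac{Ch^2}{Ar^2H}+\frac C{\kappa k_0}.$$
This is at most $C/R^2+C/k_0$, which is below $1/2$ for a fixed large $k_0$ and all large $R$. Thus $P(\mathcal E)\ge e^{-1-2k_0}/2$.

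*Step 5: conclusion.* Lemma A.2 now gives
$$\limsup_nE\,\Pi_n\big(\theta_j-F(t_j)-\rho>(1+y)(Rs+\varepsilon h^2)\big)\le Ce^{-y}+o(1)\quad\text{as }R\to\infty.$$
The right side depends neither on $\varepsilon$ nor on $(j_n)$. Choose $y$ large, replace $\varepsilon$ by $\varepsilon/(1+y)$, and let $R\to\infty$. ∎

### A.3. Proof of Theorem 3.3

By passing to subsequences, assume that $\delta/h\to\tau\in[0,\infty]$ and that $\rho/s$ converges. Since $h^2=O(s)$, Theorem 3.1 shows that $(\theta_i-F(t_i))/s$ is tight, uniformly over index sequences with $t_i\to x_0$.

*The case $\tau=\infty$.* Here $s^2=1/(n\delta)$ and $\kappa s^2/\delta^2\asymp h^2/\delta^2\to0$. Condition on $\theta_{j\pm1}=F(t_{j\pm1})+O(s)$, and put $y=(\theta_j-F(t_j))/(\alpha s)$. For bounded $y$, the derivative of the log prior density with respect to $y$ is
$$\alpha s(\kappa-1)\Big\{\frac{d_{j+1}-d_j}{\delta d_jd_{j+1}}+O\Big(\frac s{\delta^2}\Big)\Big\}=\frac\rho{\alpha s}+o(1).$$
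Under (A2)(a) this uses $\kappa=h^2f_0^2/(\alpha s)^2$. Under (A2)(b) it uses $sA=O(1)$.

Up to a constant, the log likelihood is $\zeta_ny-y^2/2+o_P(1)$ uniformly on compact sets, where $\zeta_n$ is the standardized $Z_j$. The conditional density is log-concave, so these local expansions also control its tails. It is therefore within $o_P(1)$ of $N(\zeta_n+\rho/(\alpha s),1)$ in total variation, uniformly over the conditioning values. Since $V\sim\alpha^2s^2$ and $\lambda\to1$, the theorem follows in this case.

*The case $\tau<\infty$.* We have $h^2/\delta^2\asymp\kappa/(n\delta^3)$, so (3.1) forces $Ah=\kappa h/\delta\to\infty$. This excludes (A2)(b), so (A2)(a) holds.

Put $\sigma^2=\alpha^2/(nh)$ and $b=\lim\rho/\sigma$. Use the coordinates
$$u=x_i/h,\qquad y(u)=\{\theta_i-F(t_j)-f(t_j)x_i\}/\sigma.$$
In these coordinates, the true values $F_i$ converge locally uniformly to $y^0(u)=bu^2/2$. Let $\nu$ be Lebesgue measure if $\tau=0$, and $\tau$ times counting measure on $\tau\mathbb Z$ otherwise.

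Fix $M>0$, a multiple of $\tau$ if $\tau>0$. Let $k$ be the integer nearest to $Mh/\delta$, and put $T=R+|b|M^2$. The values of $y$ at the indices $j\pm k$ lie in $[-T,T]$, except with an expected posterior probability whose upper limit tends to zero as $R\to\infty$, uniformly in $M$. By stochastic monotonicity, it suffices to study the two conditional posteriors in which both end values equal $T$, or both equal $-T$.

Under either conditional prior, the value of $y$ at index $j+i$ has the representation
$$\pm T+\frac{2k\delta f(t_j)}\sigma\Big\{\frac{\Gamma(\kappa(i+k))}{\Gamma(2\kappa k)}-\frac{i+k}{2k}\Big\},$$
where $\Gamma$ is a standard gamma process. We have $2\kappa k\sim2MAh\to\infty$ and $f_0^2h/(A\sigma^2)=1$. By the functional central limit theorem, this process converges to a Brownian bridge on $[-M,M]$ with unit diffusion coefficient and the given end values.

Let $L_n(y)$ be the likelihood ratio of the cells $|i-j|<k$ relative to the truth. Take finitely many independent draws from the two conditional priors, independent of the data. Conditionally on the draws, apply a Taylor expansion and Lindeberg's theorem. Each subject contributes $O(\sigma)$, and each cell carries information $(\delta/h)(1+o(1))$ about $y$. Jointly with the draws, their likelihood ratios therefore converge in law to
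$$L(y)=\exp\Big\{\int(y-y^0)\,d\mathbb W-\frac12\int(y-y^0)^2\,d\nu\Big\}.$$
The integrals are over $(-M,M)$, and $\mathbb W$ is an independent Gaussian white noise with intensity $\nu$.

Both $L_n$ and $L$ have mean one, so $(L_n)$ is uniformly integrable. The prior means of $L_n$ and of $L_n1\{y(0)\le x\}$ can thus be approximated in $L^1$, uniformly in $n$, by averages over sufficiently many draws. It follows that the two conditional posterior distribution functions of $y(0)$ converge jointly in law, at any finite set of points, to those of the limiting Gaussian model.

In that model, the posterior of $y(0)$ is normal, with variance $J_M(0)$ and mean
$$\int J_M\,(y^0d\nu+d\mathbb W)\pm\frac T{\cosh(\mu M)}.$$
Here $J_M$ is the Green function of $-d^2/du^2+\nu$ with pole at $0$ and zero boundary values. On the support of $\nu$,
$$J_M(u)=\frac{\sinh\{\mu(M-|u|)\}}{\sqrt{4+\tau^2}\,\cosh(\mu M)},$$
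where $\mu>0$ solves $\cosh(\mu\tau)=1+\tau^2/2$, and $\mu=1$ if $\tau=0$.

As $M\to\infty$, the term involving $T$ vanishes. Also $J_M$ converges to, and is dominated by, $J(u)=(4+\tau^2)^{-1/2}e^{-\mu|u|}$. Direct summation or integration gives
$$\int Jy^0\,d\nu=b,\qquad\int J^2d\nu=J(0)\,\frac{2+\tau^2}{4+\tau^2}.$$

Let $n$, $M$ and $R$ tend to infinity, in that order. The posterior distribution function of $(\theta_j-F(t_j))/\sigma$ converges in law to that of $N(b+\int J\,d\mathbb W,\,J(0))$. The limit is continuous and strictly increasing, so the convergence holds in the uniform norm and jointly with the medians. Since $\sigma^2J(0)\sim V$ and $\lambda\to(2+\tau^2)/(4+\tau^2)$, the theorem follows. ∎

### A.4. Proof of Theorem 3.5

For $\omega\in\mathbb R^2$, let $\mathcal B_M^\omega(Y)$ be the law of $y_0$ under (3.2) with end values $y_{\pm M}=\pm\beta M+\omega_\pm$. The next lemma shows that bounded changes in the end values are forgotten. Its use of a convex free energy is in the spirit of Aizenman and Wehr (1990).

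**Lemma A.3.** *Fix $R$. As $M\to\infty$, the $L^1$ Wasserstein distance between $\mathcal B_M^\omega(Y)$ and $\mathcal B_M(Y)$ tends to zero, uniformly over $|\omega_\pm|\le R$ and over $Y$ with $\sum_{|k|<M}(Y_k-\beta k)^2\le3M$.*

*Proof.* Let $\mathcal F(\omega)$ be minus the logarithm of the integral of (3.2). Take $\omega,\omega'\in[-R-1,R+1]^2$ and $0<a<1/2$. Define
$$v_{\pm M}=\pm\beta M+\omega_\pm+(\omega'_\pm-\omega_\pm)/a.$$
For $|k|<M$, let $v_k$ be $\beta k$ truncated to $[v_{-M},v_M]$. For large $M$, the sequence $v$ is nondecreasing and $\sum(v_k-\beta k)^2\le C(a,R)$.

The map $y\mapsto(1-a)y+av$ changes the end offsets from $\omega$ to $\omega'$. The Jacobian and the increments together contribute a factor of at least $(1-a)^{2\kappa_0M}$. By convexity, $\frac12\sum(y_k-Y_k)^2$ increases by at most $a\{3M+C(a,R)\}$. Hence
$$\mathcal F(\omega')\le\mathcal F(\omega)+CaM+C(a,R).$$
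Since $a$ is arbitrary, $\mathcal F$ varies by $o(M)$ over the square.

The function $t\mapsto\mathcal F(\omega_-+t,\omega_++t)$ is convex by Prékopa's theorem. Shifting all the variables by $t$ shows that its derivative at zero is $\sum_{|k|<M}(E^\omega y_k-Y_k)$. By convexity, this derivative is $o(M)$. Therefore $\sum_kE^\omega y_k$ varies by $o(M)$ over $|\omega_\pm|\le R$.

Now raise $\omega_+$ with $\omega_-$ fixed, and let $\Delta_k\ge0$ be the change in the mean of $y_k$. Given $y_{k+1}=x$, the increment $y_{k+1}-y_k$ has density proportional to $u^{\kappa_0-1}\phi(x-u)$ for $u>0$. Here $\phi$ is log-concave and does not depend on $\omega_+$. This family has a monotone likelihood ratio, so its mean is nondecreasing in $x$. Since $y_{k+1}$ increases stochastically, we get $\Delta_{k+1}\ge\Delta_k$. Consequently
$$M\Delta_0\le\sum_{|k|<M}\Delta_k=o(M).$$
The two laws of $y_0$ are stochastically ordered, so their Wasserstein distance is $\Delta_0$. A change in $\omega_-$ is handled by reflection. ∎

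*Proof of parts 1 and 2.* Put $\sigma=\alpha/\sqrt{n\delta}$ and
$$y_k=\frac{\theta_{j+k}-F(t_j)}\sigma,\qquad Y_{n,k}=\frac{Z_{j+k}/N_{j+k}-F(t_j)}\sigma.$$
The finite-dimensional distributions of $Y_n$ converge to those of $Y$.

Fix $M$ and $R<\beta M$, and condition on end offsets $|\omega_\pm|\le R$. The remaining coordinates range over a bounded set. On that set, the log likelihood equals $-\frac12\sum(y_k-Y_{n,k})^2$, up to a constant and a uniform $o_P(1)$ term. The conditional prior is a rescaled Dirichlet law, which is continuous in $\kappa$ in total variation. So the conditional posterior of $y_0$ is within $o_P(1)$ of $\mathcal B_M^\omega(Y_n)$ in total variation, uniformly in $\omega$.

Let $\mathcal P_n$ be the posterior law of $y_0$, and let $d_L$ be the Lévy metric. By Theorem 3.1, the offsets are tight, uniformly in $M$. Lemma A.3 then gives
$$\lim_{M\to\infty}\limsup_{n\to\infty}E\,d_L(\mathcal P_n,\mathcal B_M(Y_n))=0.\tag{A.7}$$
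Each $\mathcal B_M$ is continuous in $Y$. The triangle inequality and (A.7) show that $\mathcal B_M(Y)$ is Cauchy in probability, so it has a limit $\mathcal B$. A second use of (A.7) gives $\mathcal P_n\to\mathcal B$ in distribution.

For fixed $M$ and $R<\beta M$, the densities of the laws $\mathcal B_M^\omega(Y)$, $|\omega_\pm|\le R$, have a common bound when $(Y_k)_{|k|<M}$ lies in a bounded set. So for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For large $n$, with probability at least $1-\varepsilon$, the law $\mathcal P_n$ is within $\varepsilon$ in total variation of a law with density at most $C_\varepsilon$. Hence $\mathcal B$ almost surely has no atoms.

*Proof of part 3.* Put $U_M(Y)=\mathcal B_M(Y)(-\infty,0]$, which lies in $(0,1)$. We show that $\Phi^{-1}(U_M)$ is 1-Lipschitz in $Y$. This is a constrained analog of a gradient bound of Bakry and Ledoux (1996).

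The derivative of $U_M$ along a unit vector $e$ is $\operatorname{Cov}(1\{y_0\le0\},e\cdot y)$, computed under (3.2). That density is log-concave relative to the standard Gaussian law. By Prékopa's theorem, the same holds for the law of $e\cdot y$. Thus $e\cdot y$ has the law of $\chi(\zeta)$, where $\zeta\sim N(0,1)$ and $\chi$ is nondecreasing and 1-Lipschitz.

Among events of a given probability, an upper level set of a variable has the largest covariance with it. With $x=-\Phi^{-1}(U_M)$, we obtain
$$\operatorname{Cov}(1\{y_0\le0\},e\cdot y)\le\operatorname{Cov}(1\{\zeta>x\},\chi(\zeta))\le\operatorname{Cov}(1\{\zeta>x\},\zeta)=\Phi'(x).$$
The second inequality holds because $\zeta-\chi(\zeta)$ is a nondecreasing function of $\zeta$. This proves the Lipschitz bound.

The reflection $(Y_k)\mapsto(-Y_{-k})$ preserves the law of $Y$ and sends $U_M$ to $1-U_M$. So $\Phi^{-1}(U_M)$ has median zero, and Gaussian isoperimetry gives $P(U_M<p)\le p$ for $p\le1/2$.

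Since $\mathcal B$ has no atoms, $U_M\to U$ in probability. Hence $U$ has the same law as $1-U$, and $P(U<p)\le p$ for $p\le1/2$. Applying this at levels decreasing to a given $p<1/2$ yields $P(U\le p)\le p$. ∎
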